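\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\newcommand{\bA}{\mathbf A}
\newcommand{\bb}{\mathbf b}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title[Near-best polynomial expansions on real spectra]{Near-best polynomial expansions on arbitrary\\ compact real spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that three basic theorems of polynomial approximation on an interval hold on every infinite compact set $\Sigma\subset\R$, with constants that do not depend on $\Sigma$. First, there is a linear operator of absolutely bounded norm from $C(\Sigma)$ to the polynomials of degree $2n$ that reproduces those of degree $n$. The degree is sharp: degree $2n-k$ forces a norm of order at least $\log k$ on some finite unions of intervals. Second, Jackson's inequality holds in the Dubiner metric of $\Sigma$. Third, for every $\epsilon>0$, the space $C(\Sigma)$ has a Schauder basis of polynomials whose $k$th element has degree at most $(1+\epsilon)k$. As an application, the coefficients in the Akhiezer iteration for $f(\bA)\bb$, with $\bA$ Hermitian, can be chosen linearly in $f$ so that $2n$ steps match the best uniform approximation of degree $n$ up to an absolute factor, whatever the number and position of the spectral bands.
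\end{abstract}

\maketitle

\section{Introduction}

The Chebyshev series is the standard inner product-free tool for computing $f(\bA)\bb$ when $\bA$ is Hermitian with spectrum in a known interval. One replaces $f$ by a polynomial that depends linearly on $f$ and applies that polynomial by a three-term recurrence. To describe how much is lost, let $\Sigma\subset\R$ be compact and infinite, let $\|\cdot\|$ be the maximum norm on $\Sigma$, let $\PP_n$ denote the polynomials of degree at most $n$, and set
\[
E_n(f)=\min_{p\in\PP_n}\|f-p\|.
\]
For $\Sigma=[-1,1]$ the answer consists of three classical theorems. The de la Vall\'ee Poussin means of the Chebyshev series have degree at most $2n$ and error at most $4E_n(f)$ \cite{VP}. Jackson's theorem bounds $E_n(f)$ by the modulus of continuity of $f(\cos\theta)$ at scale $1/n$ \cite{Cheney}. Finally, a single polynomial series can converge for every continuous $f$. Faber \cite{Faber} showed that its $k$th term cannot have degree $k$ for all $k$, and Bochkarev \cite{Bochkarev} achieved degree $O(k)$. Privalov \cite{Privalov87,Privalov90} proved that $(1+\epsilon)k$ is possible and that $(1+o(1))k$ is not.

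When the spectrum has gaps, the interval must be replaced by a smaller set. For linear systems on two intervals, de Boor and Rice \cite{dBR} used the minimax polynomials and Saad \cite{Saad} used orthogonal polynomials. Least squares approximations to matrix functions appear in \cite{CAS}. Ballew and Trogdon \cite{BT} introduced the Akhiezer iteration, which expands $f$ in orthogonal polynomials on any finite union of intervals. For analytic $f$ they prove convergence at the rate given by the Green's function. Their constants come from asymptotics on a fixed set, and are not controlled as the bands multiply, shrink or cluster. This raises the question of whether the guarantees available on an interval survive, uniformly, on general spectra.

Little appears to be known without assumptions on $\Sigma$. The Kadets--Snobar theorem gives a linear method with error $O(\sqrt n)E_n(f)$, and Krieg, Pozharska, Ullrich and Ullrich \cite{KPUU} attain this with $O(n)$ samples. Jackson-type theorems were proved by Andrievskii \cite{Andrievskii} for real sets with geometric regularity. Dubiner \cite{Dubiner} attached a metric to every compact set and developed a theory in that metric under further hypotheses on the set. Pinasco and Venuti \cite{PV} recently found norming sets of size $O(n)$ on uniformly perfect subsets of $\R$. Polynomial bases of minimal degree are known for some special countable sets \cite{Obermaier}.

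Here we extend all three theorems to every infinite compact $\Sigma\subset\R$. We construct linear operators $V_n:C(\Sigma)\to\PP_{2n}$ with
\begin{equation}\label{eq:intro1}
\|f-V_nf\|\le C\,E_n(f),
\end{equation}
where $C$ is absolute (Theorem~\ref{thm:VP}). On an interval, $2n$ can be lowered to $(1+\epsilon)n$. Uniformly in $\Sigma$ it cannot be lowered even to $2n-k$ with $k\to\infty$ (Theorem~\ref{thm:sharp}). Next, if $f$ has a concave modulus of continuity $\omega$ in the Dubiner metric, then
\begin{equation}\label{eq:intro2}
E_n(f)\le C\,\omega(1/n)
\end{equation}
(Theorem~\ref{thm:Jackson}). This characterizes the functions with $E_n(f)=O(n^{-\alpha})$ for $0<\alpha<1$. Finally, $C(\Sigma)$ has a polynomial Schauder basis $\varphi_0,\varphi_1,\ldots$ whose partial sums $S_kf$ satisfy
\begin{equation}\label{eq:intro3}
\deg\varphi_k\le(1+\epsilon)k,\qquad \|f-S_kf\|\le C_\epsilon E_{\lfloor k/C_\epsilon\rfloor}(f),
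\end{equation}
with $C_\epsilon$ depending only on $\epsilon$ (Theorem~\ref{thm:basis}). The constants that the proofs give are very large, and we make no attempt to reduce them.

The proofs use no asymptotics. The zeros of the minimax polynomial $T$ of $\Sigma$ divide the line into cells. For each cell we find a projection onto $\PP_n$ that is bounded near that cell, and we join these projections using polynomial approximations to step functions. Each of the two factors costs degree $n$. Enclosing $\Sigma$ in the bands $T^{-1}([-1,1])$ is a known device \cite{Totik,CSZ}. The steps descend from the Chebyshev--Markov--Stieltjes construction \cite[Section 3.41]{Szego}, and Borwein \cite{Borwein} related the approximation of steps to the zeros of minimax polynomials.

Section~\ref{sec:minimax} collects the facts that we need about $T$. Sections~\ref{sec:VP}, \ref{sec:Jackson} and \ref{sec:basis} prove \eqref{eq:intro1}, \eqref{eq:intro2} and \eqref{eq:intro3}. Section~\ref{sec:examples} gives the example that forces degree $2n$ and the application to the Akhiezer iteration, and Section~\ref{sec:discuss} lists open questions.

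\section{Minimax polynomials and their zeros}\label{sec:minimax}

Throughout, $\Sigma\subset\R$ is compact and infinite. Functions and polynomials are real, and the operators that we construct extend to complex functions by linearity. The letters $C,C_1,C_2,\ldots$ denote absolute constants, and $C$ may change from line to line.

\subsection{Notation}
Fix $m\ge1$. Let $T$ be the monic polynomial of degree $m$ with least norm on $\Sigma$, rescaled so that $\|T\|=1$. By the alternation theorem \cite{Cheney}, there are points $y_0<\cdots<y_m$ in $\Sigma$ with $T(y_l)=(-1)^{m-l}$. Hence $T$ has simple zeros $x_j\in(y_{j-1},y_j)$, $j=1,\ldots,m$, and $\Sigma\subset[y_0,y_m]$. Put $x_0=-\infty$ and $x_{m+1}=\infty$, and for $1\le j\le m$ define
\[
d_j=\frac1{|T'(x_j)|},\qquad t_j(z)=\frac{|z-x_j|}{d_j},\qquad \ell_j(z)=\frac{T(z)}{T'(x_j)(z-x_j)}.
\]
The $\ell_j$ are the Lagrange polynomials for the zeros of $T$, and $t_j|\ell_j|=|T|$.

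Erd\H os and Tur\'an \cite[Lemma IV]{ET} proved that the Lagrange polynomials for any real nodes satisfy $\ell_j+\ell_{j+1}\ge1$ on $[x_j,x_{j+1}]$. The ratio $\ell_{j+1}/\ell_j$ increases from $0$ to $\infty$ on this interval. Let $c_j$ be the point where it equals one, so that
\begin{equation}\label{eq:cj}
\ell_j(c_j)=\ell_{j+1}(c_j)\ge\tfrac12,\qquad 1\le j<m.
\end{equation}
With $c_0=-\infty$ and $c_m=\infty$, define the \emph{cell index} of $x\in\R$ by $\iota(x)=j$ if $c_{j-1}<x\le c_j$. Since $\ell_1\ge1$ to the left of $x_1$ and $\ell_m\ge1$ to the right of $x_m$, we have $\ell_{\iota(x)}(x)\ge1/2$ for every real $x$. Therefore
\begin{equation}\label{eq:cell}
x_{\iota(x)-1}<x<x_{\iota(x)+1},\qquad\text{and}\qquad t_{\iota(x)}(x)\le2\quad\text{if }|T(x)|\le1.
\end{equation}
We write $\chi_i=\one_{(c_i,\infty)}$, so $\chi_i(x)=1$ exactly when $\iota(x)>i$.

\subsection{Basic estimates}
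\begin{lemma}\label{lem:basic}
The following hold for $1\le j\le m$.
\begin{enumerate}
\item[(a)] The set $\{t_j\le t\}$ contains at most $2t^2$ of the points $y_l$, and at most $t^2$ of the zeros $x_l$ with $l\ne j$. Consequently $|\iota(x)-j|\le1+t_j(x)^2$ for $x\in\R$.
\item[(b)] $|T(z)|^2\le2\exp(t_j(z)^2)$ for $z\in\mathbb C$.
\item[(c)] $\|\ell_j\|\le3$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $|c|<1$, the polynomial $T-c$ has $m$ real zeros by alternation. Letting $c\to\pm1$ shows that $1-T^2$ has $2m$ real zeros $e_k$, counted with multiplicity. Write
\[
1-T(z)^2=\prod_{k=1}^{2m}(1-u_k),\qquad u_k=\frac{z-x_j}{e_k-x_j}.
\]
The left side is $1-(z-x_j)^2/d_j^2+O((z-x_j)^3)$. Comparing coefficients gives
\begin{equation}\label{eq:edges}
\sum_k\frac1{e_k-x_j}=0,\qquad\sum_k\frac{d_j^2}{(e_k-x_j)^2}=2.
\end{equation}
Thus $\{t_j\le t\}$ contains at most $2t^2$ of the $e_k$. Every $y_l$ is one of the $e_k$. Between consecutive zeros of $T$ there are at least two of the $e_k$, since $1-T^2$ is positive at both and vanishes in between. This proves the two counts in (a). By \eqref{eq:cell}, at least $|\iota(x)-j|-1$ zeros lie strictly between $x$ and $x_j$, which gives the last claim in (a).

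By \eqref{eq:edges}, $\sum u_k=0$ and $\sum|u_k|^2=2t_j(z)^2$. The inequality $|1-u|^2\le\exp(-2\re u+|u|^2)$ then gives $|1-T^2|\le\exp(t_j^2)$, and (b) follows.

For (c), let $x\in\Sigma$. If $t_j(x)\ge1/3$, use $t_j|\ell_j|=|T|\le1$. Otherwise all $|u_k|<1/2$, so $1-u_k\ge\exp(-u_k-u_k^2)$. Hence $T^2\le1-\exp(-2t_j^2)\le2t_j^2$ at $x$, and $|\ell_j(x)|\le\sqrt2$.
\end{proof}

The next lemma compares other polynomials with $T$.

\begin{lemma}\label{lem:compare}
\begin{enumerate}
\item[(a)] Let $P\in\PP_m$ satisfy $|P(y_k)|<1$ for all $k$. Then there is no $l$ for which $P$ takes both a value greater than $1$ and a value less than $-1$ on $\Sigma\cap(y_{l-1},y_l)$.
\item[(b)] If $\deg P\le m/2$ and $\|P\|\le1$, then $|\im P(z)|\le\sqrt2\,|T(z)|$ for $z\in\mathbb C$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Each of $T\pm P$ alternates in sign at the points $y_k$, so it has exactly one zero in $(y_{l-1},y_l)$. Suppose that the two values are taken at $s<s'$, in either order. Since $|T|\le1$ on $\Sigma$, one of $T\pm P$ alternates in sign at $y_{l-1},s,s',y_l$. This gives three zeros, a contradiction.

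(b) Let $W(z)=\prod_{l=0}^m(z-y_l)$ and let $z$ be nonreal. For $q\in\PP_m$,
\[
\im\frac{q(z)}{W(z)}=-\im z\sum_l\frac{q(y_l)}{W'(y_l)|z-y_l|^2}.
\]
The sign of $W'(y_l)$ is $T(y_l)$. So $\|q\|\le1$ implies $|\im(q/W)|\le|\im(T/W)|\le|T/W|$. Apply this to $q=1,P,P^2$ in the algebraic identity
\[
\frac{(\im P)^2}{|W|^2}=\Big(\im\frac PW\Big)^2-\im\frac1W\,\im\frac{P^2}W.\qedhere
\]
\end{proof}

\section{Near-best linear approximation}\label{sec:VP}

In this section we take $m=n\ge1$.

\subsection{Local projections}
A projection onto $\PP_n$ cannot in general have bounded norm. It can, however, be bounded near one prescribed cell and grow slowly away from it.

\begin{lemma}\label{lem:local}
For $1\le i\le n$ there is a Lagrange interpolation operator $Q_i:C(\Sigma)\to\PP_n$, with nodes in $\Sigma$, such that
\[
|Q_if(x)|\le C\,(1+|\iota(x)-i|)^2\,\|f\|,\qquad x\in\Sigma.
\]
\end{lemma}
\begin{proof}
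Let $w(x)=(1+|\iota(x)-i|)^{-2}$. Choose $z_0,\ldots,z_n\in\Sigma$ for which
$\prod_{k<l}|z_k-z_l|\prod_kw(z_k)$
is at least half of its supremum. Let $L_k$ be the Lagrange polynomials for these nodes and put $Q_if=\sum_kf(z_k)L_k$. Replacing $z_k$ by $x$ in the product shows that
\begin{equation}\label{eq:fekete}
|L_k(x)|\le2w(z_k)/w(x),\qquad x\in\Sigma.
\end{equation}
It therefore suffices to prove $\sum_kw(z_k)\le C$. This follows if each cell contains at most $C$ nodes.

Fix a cell $j$ and let $t_0=2^{28}$. By \eqref{eq:cell}, all but at most two of the nodes in this cell lie in three of the intervals $(y_{l-1},y_l)$. Suppose that one of these intervals contains $4t_0^2+9$ nodes from the cell. Divide them into a set $A_0$ of seven nodes and sets $A_1,A_2$ of $2t_0^2+1$ nodes each, and put
\[
R(x)=\prod_{z\in A_0}\frac{x-z}{d_j}.
\]
For $z_k\in A_1\cup A_2$, the quotient $L_k/R$ is a polynomial. All the nodes in the cell have $t_j\le2$, so $0<|R(z_k)|\le4^7$. If $x\in\Sigma$ and $t=t_j(x)\ge4$, then $|R(x)|\ge(t/2)^7$, while \eqref{eq:fekete} and Lemma~\ref{lem:basic}(a) give
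\[
|L_k(x)|\le2(1+|\iota(x)-j|)^2\le2(2+t^2)^2\le4t^4.
\]
Hence $|L_k(x)/R(x)|\le2^9t^{-3}$ for such $x$.

At most $2t_0^2$ alternation points have $t_j\le t_0$. For $\nu=1,2$ we can therefore find
\[
P_\nu=\sum_{z_k\in A_\nu}\gamma_kL_k/R,\qquad\max_{z_k\in A_\nu}|\gamma_k|=1,
\]
that vanishes at all of them. At the remaining alternation points, $|P_\nu|\le(2t_0^2+1)2^9t_0^{-3}\le2^{11}/t_0$. After a change of sign, $P_\nu\ge2^{-14}$ at some node of $A_\nu$. Moreover, $P_1$ vanishes on $A_2$ and $P_2$ vanishes on $A_1$. So $2^{15}(P_1-P_2)$ has modulus at most $1/2$ at every alternation point, is at least $2$ at a node of $A_1$, and is at most $-2$ at a node of $A_2$. This contradicts Lemma~\ref{lem:compare}(a).
\end{proof}

\subsection{Polynomial steps}
We use the following form of the Chebyshev--Markov--Stieltjes argument.

\begin{lemma}\label{lem:step}
Let $D$ be a nonzero polynomial with only real zeros, and let $a<b$ be consecutive zeros. There is a polynomial $H$ with $\deg H<\deg D$ such that $0\le H\le1$ on $[a,b]$ and
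\[
|H(x)-\one_{(c,\infty)}(x)|\le\left|\frac{D(x)}{D(c)}\right|\qquad\text{for all }x\in\R\text{ and all }c\in(a,b).
\]
\end{lemma}
\begin{proof}
Suppose first that $D$ has $k$ zeros, all simple. Let $H\in\PP_{k-1}$ equal $0$ at the zeros in $(-\infty,a]$ and $1$ at the others. By Rolle's theorem, $H'$ has $k-2$ zeros outside $[a,b]$, and so it has none inside. Thus $0\le H\le1$ on $[a,b]$.

Let $\chi=\one_{(c,\infty)}$. The inequality is clear if $x=c$ or $D(x)=0$. Otherwise
\[
G=H-\frac{H(x)-\chi(x)}{D(x)}\,D\in\PP_k
\]
interpolates $\chi$ at $x$ and at the zeros of $D$. The same use of Rolle's theorem gives $0\le G(c)\le1$. So $|H(c)-G(c)|\le1$, which is the claim.

If $D$ has multiple zeros, split them slightly, keeping $a$ and $b$ as consecutive zeros. The resulting polynomials $H$ are bounded on $[a,b]$, so a subsequence converges, and the inequalities pass to the limit.
\end{proof}

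The polynomial $H$ does not depend on $c$. We may therefore choose $c$ after $x$ is given, which is what allows us to handle arbitrarily spaced zeros.

\begin{lemma}\label{lem:decay}
For $1\le i\le n-17$ there is $H_i\in\PP_n$ with
\[
|H_i(x)-\chi_i(x)|\le C\,(1+|\iota(x)-i|)^{-4},\qquad x\in\Sigma.
\]
\end{lemma}
\begin{proof}
Let $S=\{i+1,\ldots,i+16\}$. Take $H_i$ from Lemma~\ref{lem:step} with
\[
D(x)=\frac{T(x)}{\prod_{l\in S}(x-x_l)},\qquad a=x_i,\qquad b=x_{i+17}.
\]
On $[a,b]$ the error is at most $1$ and $|\iota(x)-i|\le17$. We treat $x\in\Sigma$ with $x>b$. The case $x<a$ is its mirror image.

Write $N=\iota(x)-i$ and $e=|H_i(x)-1|$. The choice $c=x_{i+16}$ gives
\[
e\le|\ell_{i+16}(x)|\prod_{l=i+1}^{i+15}\frac{x_{i+16}-x_l}{x-x_l}\le3.
\]
So we may assume $N\ge60^4$. For every $c\in(a,b)$ with $T(c)\neq0$,
\begin{equation}\label{eq:e}
e\le\frac1{|T(c)|}\prod_{l\in S}\frac{|c-x_l|}{x-x_l}.
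\end{equation}
Put $\Delta=x-x_{i+16}$ and $g=\Delta N^{-1/4}$, so that $60g\le\Delta$. The interval $(x_{i+16},x)$ contains at least $N-17\ge N/2$ zeros of $T$.

Suppose first that all fifteen spacings between $x_{i+1},\ldots,x_{i+16}$ are at most $4g$. Take $c=y_{i+1}\in(x_{i+1},x_{i+2})$. Then $|T(c)|=1$, and \eqref{eq:e} gives $e\le(60g/\Delta)^{16}=60^{16}N^{-4}$.

Otherwise let $(x_{p-1},x_p)$ be the rightmost of these spacings that exceeds $4g$. Take $c=x_p-2g$ and $I=[c-g,c+g]$. Every $s\in I$ is at distance at least $g$ from all zeros of $T$. Also $x_{i+16}-s\le60g\le\Delta$, so at least $N/2$ zeros lie within $2\Delta$ of $s$. Each factor in the product in \eqref{eq:e} is at most one, and hence $e\le1/|T(c)|$.

We claim that $|T|>1$ on $I$. If $s\in I$ and $|T(s)|\le1$, let $j=\iota(s)$. By \eqref{eq:cell}, $g\le|s-x_j|\le2d_j$. The zeros within $2\Delta$ of $s$ then satisfy $t_j\le2+4N^{1/4}$. Lemma~\ref{lem:basic}(a) gives $N/2-1\le(2+4N^{1/4})^2$, which is false for $N\ge60^4$.

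Thus $\log|T|$ is positive on $I$, and there
\[
(\log|T|)''(s)=-\sum_l\frac1{(s-x_l)^2}\le-\frac N{8\Delta^2}.
\]
It follows that $\log|T(c)|\ge Ng^2/(16\Delta^2)=\sqrt N/16$. Therefore $e\le\exp(-\sqrt N/16)\le CN^{-4}$.
\end{proof}

\subsection{Convergence}
\begin{theorem}\label{thm:VP}
There is an absolute constant $C_1$ with the following property. For every infinite compact $\Sigma\subset\R$ and every $n\ge1$, there is a linear operator $V_n:C(\Sigma)\to\PP_{2n}$, using finitely many values of its argument, such that
\[
\|V_n\|\le C_1,\qquad V_np=p\quad\text{for }p\in\PP_n.
\]
In particular, $\|f-V_nf\|\le(1+C_1)E_n(f)$ for every $f\in C(\Sigma)$.
\end{theorem}
\begin{proof}
Let $r=\max\{n-17,0\}$ and define
\[
V_nf=Q_1f+\sum_{i=1}^{r}H_i\cdot(Q_{i+1}f-Q_if).
\]
This polynomial has degree at most $2n$, and it equals $f$ if $f\in\PP_n$. Fix $x\in\Sigma$ and let $j=\min\{\iota(x),r+1\}$, so that $|\iota(x)-j|\le16$. If each $H_i$ is replaced by $\chi_i$, the sum telescopes. Hence
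\[
V_nf(x)=Q_jf(x)+\sum_{i=1}^r\big(H_i(x)-\chi_i(x)\big)\big(Q_{i+1}f(x)-Q_if(x)\big).
\]
By Lemmas~\ref{lem:local} and \ref{lem:decay},
\[
|V_nf(x)|\le C\|f\|\Big(1+\sum_i(1+|\iota(x)-i|)^{-2}\Big)\le C_1\|f\|.
\]
The last claim follows from $f-V_nf=(I-V_n)(f-p)$ for $p\in\PP_n$.
\end{proof}

\section{Error bounds for non-analytic functions}\label{sec:Jackson}

\begin{definition}
The \emph{Dubiner metric} \cite{Dubiner} on $\Sigma$ is
\[
\rho(x,y)=\sup\Big\{\frac{|\arccos p(x)-\arccos p(y)|}{k}:\ k\ge1,\ p\in\PP_k,\ \|p\|\le1\Big\}.
\]
\end{definition}
We always have $\rho\le\pi$, and on $[-1,1]$ it equals $|\arccos x-\arccos y|$. Directly from the definition,
\begin{equation}\label{eq:bernstein}
|p(x)-p(y)|\le k\rho(x,y)\|p\|,\qquad p\in\PP_k.
\end{equation}
We return to general $m$ and let $v_j$ be a point of $\Sigma$ nearest to $x_j$.

\begin{lemma}\label{lem:rho}
For $x\in\Sigma$ and $1\le j\le m$, we have $\rho(x,v_j)\le C(1+t_j(x)^2)/m$.
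\end{lemma}
\begin{proof}
Put $t=t_j(x)$ and $\delta=|x-v_j|\le2td_j$. We may assume $\delta>0$. Let $p\in\PP_k$ with $\|p\|\le1$, and let $\theta=|\arccos p(x)-\arccos p(v_j)|$. If $k>m/2$, then $\theta/k\le2\pi/m$.

Otherwise let $\nu=\lfloor m/(2k)\rfloor\ge m/(4k)$. The polynomial $P=\cos(\nu\arccos p)$ has degree at most $m/2$ and norm at most one. On the disk $|z-x|\le4\delta$ we have $t_j(z)\le9t$. There, Lemmas~\ref{lem:compare}(b) and \ref{lem:basic}(b) give $|\im P|\le2\exp(41t^2)$. By the Borel--Carath\'eodory inequality,
\[
|P(z)-P(x)|\le4\exp(41t^2),\qquad|z-x|\le2\delta.
\]
Choose $\sigma\in\{-1,1\}$ with $|P(x)-\sigma|\ge1$. By Jensen's formula, $P-\sigma$ has at most $\log_2(6\exp(41t^2))\le3+60t^2$ zeros in $|z-x|\le\delta$. By the intermediate value theorem applied to $p$, it has at least $\nu\theta/(2\pi)-1$ zeros between $x$ and $v_j$. Hence $\theta/k\le8\pi(4+60t^2)/m$.
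\end{proof}

\begin{theorem}\label{thm:Jackson}
There is an absolute constant $C_2$ with the following property. Let $\Sigma\subset\R$ be compact and infinite, and let $\omega$ be concave and nondecreasing on $[0,\infty)$ with $\omega(0)=0$. If $f:\Sigma\to\R$ satisfies $|f(x)-f(y)|\le\omega(\rho(x,y))$ for all $x,y\in\Sigma$, then
\[
E_n(f)\le C_2\,\omega(1/n),\qquad n\ge1.
\]
\end{theorem}
\begin{proof}
Take $m=\lceil n/8\rceil$. For $1\le j<m$, apply Lemma~\ref{lem:step} with $D=(\ell_j\ell_{j+1})^4$, $a=x_j$, $b=x_{j+1}$ and $c=c_j$. By \eqref{eq:cj}, this gives $G_j\in\PP_n$ with $|G_j-\chi_j|\le2^8\ell_j^4\ell_{j+1}^4$ on $\R$. Define
\[
q=f(v_1)+\sum_{j=1}^{m-1}\big(f(v_{j+1})-f(v_j)\big)G_j.
\]
For $x\in\Sigma$, telescoping gives
\[
q(x)-f(x)=f(v_{\iota(x)})-f(x)+\sum_{j=1}^{m-1}\big(f(v_{j+1})-f(v_j)\big)\big(G_j(x)-\chi_j(x)\big).
\]
By concavity and Lemma~\ref{lem:rho}, $|f(v_j)-f(x)|\le C(1+t_j(x)^2)\omega(1/n)$. Together with \eqref{eq:cell}, this yields
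\[
|q-f|\le C\omega(1/n)\Big(1+\sum_{j=1}^{m-1}(2+t_j^2+t_{j+1}^2)\ell_j^4\ell_{j+1}^4\Big)\quad\text{on }\Sigma.
\]
On $\Sigma$ we have $(1+t_j^2)\ell_j^2=\ell_j^2+T^2\le10$. The sum is therefore at most $C\sum_j\ell_j^4$. The same inequality and Lemma~\ref{lem:basic}(a) give $\ell_j(x)^4\le100|\iota(x)-j|^{-2}$ for $j\ne\iota(x)$. Hence $\sum_j\ell_j^4\le C$ on $\Sigma$.
\end{proof}

The proof does not use continuity of $f$. Applied to $f=\rho(\cdot,y)$, it shows that this function is a uniform limit of polynomials, and hence continuous.

\begin{corollary}
Let $0<\alpha<1$ and $f\in C(\Sigma)$. The quantities
\[
\sup_{n\ge0}\,(n+1)^\alpha E_n(f)\qquad\text{and}\qquad\sup_{x\ne y}\frac{|f(x)-f(y)|}{\rho(x,y)^\alpha}
\]
are equivalent, with constants that depend only on $\alpha$.
\end{corollary}
\begin{proof}
One inequality follows from Theorem~\ref{thm:Jackson} and $\rho\le\pi$. The other is Bernstein's classical argument. Let $M$ be the first quantity and let $p_j$ be a best approximation of degree at most $2^j-1$. Then $p_0$ is constant and $\|p_{j+1}-p_j\|\le2M2^{-j\alpha}$. By \eqref{eq:bernstein},
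\[
|f(x)-f(y)|\le\sum_{j\ge0}2M2^{-j\alpha}\min\{2,2^{j+1}\rho(x,y)\}\le C_\alpha M\rho(x,y)^\alpha.\qedhere
\]
\end{proof}

\section{Polynomial bases of optimal degree}\label{sec:basis}

For a finite set $Z$, we give $\R^Z$ the maximum norm $\|\cdot\|_Z$. A linear operator $X$ on $\R^Z$ is an \emph{extension} if $(Xu)|_Z=u$ for all $u$. A set $Z\subset\Sigma$ is \emph{$h$-separated} if its points are at $\rho$-distance at least $h$ from one another. Such a set is finite, because $\Sigma$ is compact and $\rho$-balls are open.

\subsection{Interpolation and sampling}
\begin{lemma}\label{lem:interp}
There is an absolute integer $C_3$ such that every $1/N$-separated set $Z$, with $N$ a positive integer, has an extension $X:\R^Z\to\PP_{C_3N}$ of norm at most $3$. In particular, $|Z|\le C_3N+1$.
\end{lemma}
\begin{proof}
Let $\Lambda u=\sum_{z\in Z}u(z)\max\{0,1-2N\rho(\cdot,z)\}$. At each point at most one term is nonzero. So $\Lambda$ is an extension of norm one, and $\Lambda u$ has $\rho$-Lipschitz constant at most $4N\|u\|_Z$. By Theorems~\ref{thm:VP} and \ref{thm:Jackson}, $\|V_k\Lambda-\Lambda\|\le1/2$ when $k$ is a large enough absolute multiple of $N$. The map $\Gamma u=(V_k\Lambda u)|_Z$ then satisfies $\|\Gamma^{-1}\|\le2$. Take $X=V_k\Lambda\Gamma^{-1}$.
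\end{proof}

Lemma~\ref{lem:interp} wastes a constant factor in the degree. To remove that factor we apply the next lemma repeatedly. Its selection step is the elementary $\ell_\infty$ case of restricted invertibility; compare \cite{BTz}.

\begin{lemma}\label{lem:pivot}
Let $Z\subset\R$ be finite, let $v:Z\to\R\setminus\{0\}$, and let $M$ be an integer with $0<\delta|Z|\le M\le|Z|$. Put $\mathcal X=\{vp|_Z:p\in\PP_{M-1}\}$. Each of the following holds for some $S\subset Z$ with $|S|\ge\delta^2|Z|/128$.
\begin{enumerate}
\item[(a)] There is an extension $\R^S\to\mathcal X$ of norm at most $8/\delta$.
\item[(b)] Every $u\in\R^Z$ orthogonal to $\mathcal X$ satisfies $\|u\|_Z\le(8/\delta)\|u\|_{Z\setminus S}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a matrix $G$ indexed by $Z$ whose absolute row sums are at most one and which satisfies $\sum_z|G_{zz}|\ge\delta|Z|/2$. At least $\delta|Z|/4$ indices have $|G_{zz}|\ge\delta/4$. Select each of these independently with probability $\delta/16$. Then discard a selected $z$ if the sum of $|G_{zx}|$ over the selected $x\ne z$ exceeds $\delta/8$. By Markov's inequality, a selected index survives with probability at least $1/2$. So some set $S$ of survivors has $|S|\ge\delta^2|Z|/128$. By diagonal dominance, $\|G_{SS}^{-1}\|_\infty\le8/\delta$.

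Let $k=\lceil M/2\rceil$, so that squares of elements of $\PP_{k-1}$ lie in $\PP_{M-1}$. For (b), let $K$ be the reproducing kernel of $\PP_{k-1}$ for the weights $|v(z)|$ on $Z$, and set
\[
G_{zx}=v(x)K(x,z)^2/K(z,z).
\]
The rows lie in $\mathcal X$ and have absolute sum one, and $\sum_z|G_{zz}|=k$. Since $Gu=0$, we have $u|_S=-G_{SS}^{-1}G_{S,Z\setminus S}\,u|_{Z\setminus S}$. This proves (b).

For (a), choose a probability vector $\tau$ on $Z$ that maximizes the Gram determinant of $\PP_{k-1}$ for the weights $|v(z)|\tau_z$, and let $K$ be the corresponding kernel. The Kiefer--Wolfowitz theorem \cite{KW} states that $|v(z)|K(z,z)\le k$ on $Z$, with equality where $\tau_z>0$. Set
\[
G_{xz}=v(x)K(x,z)^2|v(z)|\tau_z/k.
\]
The columns lie in $\mathcal X$, the absolute row sums are $|v(x)|K(x,x)/k\le1$, and $\sum_z|G_{zz}|=k$. The required extension is $G_{Z,S}G_{SS}^{-1}$.
\end{proof}

\begin{lemma}\label{lem:norming}
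For $0<\eta\le1$ there is an integer $B_1$, depending only on $\eta$, such that for every $n\ge1$ some $Z\subset\Sigma$ satisfies
\[
|Z|\le(1+\eta)n+1,\qquad\|p\|\le B_1\|p\|_Z\quad\text{for }p\in\PP_n.
\]
\end{lemma}
\begin{proof}
Start with a maximal $1/(2n)$-separated set $Z$. By \eqref{eq:bernstein}, $\|p\|\le2\|p\|_Z$ on $\PP_n$. By Lemma~\ref{lem:interp}, $|Z|\le3C_3n$.

Suppose that $M=|Z|-n-1>\eta n$. Put $v(z)=\prod_{z'\in Z\setminus\{z\}}(z-z')^{-1}$. The sum $\sum_zv(z)q(z)$ is a divided difference and vanishes for $\deg q\le|Z|-2$. So $p|_Z$ is orthogonal to $v\PP_{M-1}$ for every $p\in\PP_n$. Lemma~\ref{lem:pivot}(b), with $\delta=\eta/(3C_3)$, lets us delete at least a fraction $\delta^2/128$ of $Z$ while multiplying the constant by $8/\delta$. Repeat until $M\le\eta n$. The set always retains at least $n+1$ points, so the number of repetitions is bounded in terms of $\eta$.
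\end{proof}

Suppose that $Z$ is finite and $\|p\|\le\beta\|p\|_Z$ on $\PP_n$. Write $V_nf=\sum_sf(s)\psi_s$, with the sum over finitely many distinct $s\in\Sigma$, so that $\sum_s|\psi_s|\le C_1$ on $\Sigma$. By the Hahn--Banach theorem, each functional $p|_Z\mapsto p(s)$ extends to $\R^Z$ with norm at most $\beta$. Substituting these functionals for the values $f(s)$ gives an operator
\begin{equation}\label{eq:Vtilde}
\widetilde V:\R^Z\to\PP_{2n},\qquad\|\widetilde V\|\le C_1\beta,\qquad\widetilde V(p|_Z)=p\quad\text{for }p\in\PP_n.
\end{equation}

\begin{lemma}\label{lem:U}
For $0<\eta\le1$ there is an integer $B$, depending only on $\eta$, with the following property. Let $n\ge1$, and let $Z'$ be $1/n$-separated with $|Z'|\le\eta n$. Then there are a $1/(Bn)$-separated set $Z\supset Z'$ and an extension $U:\R^Z\to\PP_{Bn}$ such that
\[
n+1\le|Z|\le(1+2\eta)n+1,\qquad\|U\|\le B,\qquad U(p|_Z)=p\quad\text{for }p\in\PP_n.
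\]
\end{lemma}
\begin{proof}
Take $Z''$ from Lemma~\ref{lem:norming}. Let $Z$ be a maximal $1/(2B_1n)$-separated subset of $Z'\cup Z''$ that contains $Z'$. By \eqref{eq:bernstein}, every $p\in\PP_n$ satisfies $\|p\|\le B_1\|p\|_{Z''}\le B_1\|p\|_Z+\|p\|/2$. Thus $|Z|\ge n+1$, and \eqref{eq:Vtilde} holds with $\beta=2B_1$. With $X$ from Lemma~\ref{lem:interp}, set
\[
Uu=\widetilde Vu+X\big(u-(\widetilde Vu)|_Z\big).\qedhere
\]
\end{proof}

\subsection{The basis}
\begin{theorem}\label{thm:basis}
For $0<\epsilon\le1$ there is a constant $C_\epsilon$, depending only on $\epsilon$, with the following property. For every infinite compact $\Sigma\subset\R$, the space $C(\Sigma)$ has a Schauder basis of polynomials $\varphi_0,\varphi_1,\ldots$ with
\[
\deg\varphi_k\le(1+\epsilon)k,\qquad k\ge0.
\]
Moreover, the partial sum $S_kf$ of the expansion of $f\in C(\Sigma)$ through $\varphi_k$ satisfies
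\[
\|f-S_kf\|\le C_\epsilon E_{\lfloor k/C_\epsilon\rfloor}(f).
\]
\end{theorem}
\begin{proof}
Let $\eta=\epsilon/10$, take $B$ from Lemma~\ref{lem:U}, and fix an integer $A\ge\max\{B,4/\eta\}$. In this proof, ``bounded'' and the symbols $\lesssim$ and $\asymp$ refer to constants that depend only on $\epsilon$.

\emph{Step 1: a decomposition into blocks.} Let $n_0=0$, let $Z_0$ be a single point, and let $U_0$ extend by constants. For $s\ge1$ put $n_s=A^s$. Obtain $Z_s$ and $U_s$ from Lemma~\ref{lem:U} with $n=n_s$ and $Z'=Z_{s-1}$. Its hypotheses hold inductively, because $|Z_s|\le4n_s\le\eta n_{s+1}$ and $Bn_s\le n_{s+1}$ for $s\ge1$.

Put $J_sf=U_s(f|_{Z_s})$. The nodes are nested, and the range of $J_s$ lies in $\PP_{n_{s+1}}$. Therefore
\begin{equation}\label{eq:J}
J_sJ_t=J_{\min\{s,t\}},\qquad\|f-J_sf\|\le(1+B)E_{n_s}(f).
\end{equation}
For $s\ge1$, let $\mathcal W_s$ be the range of $J_s-J_{s-1}$. It consists of the elements of the range of $U_s$ that vanish on $Z_{s-1}$. Its dimension is $|Z_s\setminus Z_{s-1}|$, and its nonzero elements have degree in $(n_{s-1},n_{s+1}]$. Let $\mathcal W_0$ be the constants, with the basis element $1$ assigned to the point of $Z_0$.

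\emph{Step 2: a basis of each block.} Fix $s\ge1$. Define
\[
N_0=n_{s-1},\qquad N_{j+1}=\min\{n_s,\lfloor(1+\eta)N_j\rfloor+1\},
\]
and stop at the first $q$ with $N_q=n_s$. We assign a polynomial $\varphi_z\in\mathcal W_s$ to each $z\in Z_s\setminus Z_{s-1}$, working in batches. Let $F$ be the set of nodes already treated, starting with $F=Z_{s-1}$. Put $\delta=\eta/(4A)$.

For $j=1,\ldots,q$ in turn, repeat the following as long as $M=N_j+1-|F|$ exceeds $\eta N_j$. Since $n_s/A\le N_j\le n_s$, we have
\[
\delta|Z_s|\le M\le|Z_s\setminus F|.
\]
Apply Lemma~\ref{lem:pivot}(a) on $Z_s\setminus F$ with $v(x)=\prod_{z\in F}(x-z)$. We obtain a batch $S\subset Z_s\setminus F$ with $|S|\ge\delta^3|Z_s|/128$, and polynomials $\varphi_z\in\PP_{N_j}$ for $z\in S$. Each $\varphi_z$ equals one at $z$ and vanishes on the rest of $F\cup S$. Because $U_s$ reproduces $\PP_{n_s}$, these polynomials lie in $\mathcal W_s$ and satisfy $\sum_{z\in S}|\varphi_z|\le8B/\delta$ on $\Sigma$. Add $S$ to $F$.

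Let $F_j$ be the set $F$ at the end of stage $j$, and let $F_0=Z_{s-1}$. Then
\begin{equation}\label{eq:F}
|F_j|\ge N_j+1-\eta N_j,\qquad0\le j\le q.
\end{equation}
The nodes of $Z_s\setminus F_q$ form one last batch, for which we take $\varphi_z=U_s\one_{\{z\}}$. Call these elements \emph{late}. By \eqref{eq:F}, there are at most $3\eta n_s$ of them.

There are at most $128\delta^{-3}+1$ batches. Each batch vanishes at the nodes of the earlier batches, and its values at its own nodes form an identity matrix. Solving for the coefficients one batch at a time, we find that
\begin{equation}\label{eq:linf}
\Big\|\sum_{z\in Z_s\setminus Z_{s-1}}\gamma_z\varphi_z\Big\|\asymp\max_z|\gamma_z|.
\end{equation}
In particular, these polynomials form a basis of $\mathcal W_s$.

\emph{Step 3: the degrees.} List the elements of all blocks as $\varphi_0,\varphi_1,\ldots$ in order of nondecreasing degree. Any integer $N\ge0$ satisfies $N_j\le N<N_{j+1}$ for some block $s\geq1$ and some $0\le j<q$, and then $N-N_j\le\eta N$. Every $\varphi_z$ with $z\in F_j$ has degree at most $N$, except possibly for the late elements of block $s-1$. There are at most $3\eta N$ such exceptions. By \eqref{eq:F}, at least $N+1-5\eta N$ elements have degree at most $N$.

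Take $N=k+\lfloor\epsilon k\rfloor\le2k$, so that $5\eta N\le\epsilon k$. The number of elements of degree at most $N$ is then an integer greater than $k$. Hence $\deg\varphi_k\le(1+\epsilon)k$.

\emph{Step 4: convergence.} Define the coefficients of $f$ by expanding $J_0f$ and each $(J_s-J_{s-1})f$ in the basis of its block. By \eqref{eq:J}, the coefficient functionals are continuous and biorthogonal to the $\varphi_k$. We have $S_0=J_0$.

For $k\ge1$, choose $s\ge0$ with $n_s<\deg\varphi_k\le n_{s+1}$, and let $s'=\max\{s-1,0\}$. The list $\varphi_0,\ldots,\varphi_k$ contains all of the blocks $0,\ldots,s'$ and nothing from the blocks beyond $s+1$. So $S_kf-J_{s'}f$ consists of subsums from at most two blocks. By \eqref{eq:linf} and \eqref{eq:J},
\[
\|f-S_kf\|\lesssim E_{n_{s'}}(f).
\]
Linear independence gives $k\le\deg\varphi_k\le n_{s+1}$, and hence $n_{s'}\ge\lfloor k/(2A^2)\rfloor$. This proves the error bound. By the Weierstrass theorem $S_kf\to f$, and biorthogonality makes the expansion unique.
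\end{proof}

\begin{remark}
By Privalov's lower bound \cite{Privalov87}, the factor $1+\epsilon$ cannot be replaced by $1+o(1)$ even for $\Sigma=[-1,1]$.
\end{remark}

\section{Examples and Applications}\label{sec:examples}

\subsection{A spectrum that forces degree $2n$}
Let $\lambda_k$ be the infimum of the norms of projections from $C[-1,1]$ onto $\PP_k$. By the Kharshiladze--Lozinskii theorem, $\lambda_k\ge c\log k$ for an absolute $c>0$; see \cite[Chapter 6]{Cheney}. We add distant narrow bands to $[-1,1]$. Each of them uses up one zero of a polynomial that has degree $k$ on $[-1,1]$ in the limit, and two zeros as soon as that degree exceeds $k$.

\begin{theorem}\label{thm:sharp}
For all integers $2\le k<n$, there is a union $\Sigma$ of $n-k+1$ disjoint intervals on which every linear operator $V:C(\Sigma)\to\PP_{2n-k}$ that reproduces $\PP_n$ has norm at least $\lambda_k/2$.
\end{theorem}
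\begin{proof}
For large $R$, put $\delta=R^{1/2-k}$ and
\[
\Sigma_R=[-1,1]\cup\bigcup_{j=1}^{n-k}[jR,\,jR+\delta].
\]
Suppose that such operators $V_R$, with $\|V_R\|<\lambda_k/2$, exist along a sequence $R\to\infty$. For $f\in C[-1,1]$, let $f^0$ be its extension by zero to $\Sigma_R$. The operators $f\mapsto(V_Rf^0)|_{[-1,1]}$ are uniformly bounded and have a common finite-dimensional target. A subsequence therefore converges pointwise to an operator $V:C[-1,1]\to\PP_{2n-k}$ with $\|V\|\le\lambda_k/2$. We obtain a contradiction by showing that $V$ is a projection onto $\PP_k$.

For $q\in\PP_k$, let
\[
p_R(x)=q(x)\prod_{j=1}^{n-k}\Big(1-\frac x{jR}\Big)\in\PP_n.
\]
Then $p_R\to q$ on $[-1,1]$, and $p_R=O(\delta R^{k-1})=O(R^{-1/2})$ on the other bands. So $p_R-q^0\to0$ uniformly on $\Sigma_R$. Since $V_Rp_R=p_R$, we get $Vq=q$.

Now suppose that $\deg Vf>k$ for some $f$. Write $P_R=V_Rf^0=\sum_l\gamma_l(R)x^l$. These polynomials are uniformly bounded on $\Sigma_R$, and their coefficients converge. Thus $M_R=\max_l|\gamma_l(R)|R^l$ is eventually at least a positive multiple of $R^{k+1}$. Along a subsequence, $\Pi_R(x)=P_R(Rx)/M_R$ converges to a nonzero $\Pi\in\PP_{2n-k}$.

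The coefficients of $1,x,\ldots,x^k$ in $\Pi$ vanish. For $1\le j\le n-k$ we have $\Pi_R(j)\to0$, and
\[
\frac{\Pi_R(j+\delta/R)-\Pi_R(j)}{\delta/R}=O\Big(\frac R{\delta M_R}\Big)=O(R^{-1/2}).
\]
So $\Pi(j)=\Pi'(j)=0$. In total $\Pi$ has at least $k+1+2(n-k)=2n-k+1$ zeros, which is impossible.
\end{proof}

\subsection{The Akhiezer iteration for matrix functions}
Let $p_0,p_1,\ldots$ be the orthonormal polynomials of a probability measure on $\Sigma$ with infinite support, for example the Akhiezer weight when $\Sigma$ is a finite union of intervals. Given coefficients $\alpha_k$, the iteration of \cite{BT} forms $\sum_{k\le N}\alpha_kp_k(\bA)\bb$ from the three-term recurrence. It uses $N$ products with $\bA$, a fixed number of stored vectors and no inner products. We change only the coefficients.

\begin{corollary}
Let $\Sigma\subset\R$ be compact and infinite, let $0<\eta\le1$, and let $n\ge1$. There is a set $Z\subset\Sigma$ of at most $(1+\eta)n+1$ points, and there are coefficients $\alpha_0,\ldots,\alpha_{2n}$ depending linearly on $f|_Z$, such that
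\[
\Big\|f(\bA)\bb-\sum_{k=0}^{2n}\alpha_kp_k(\bA)\bb\Big\|_2\le C_\eta\,E_n(f)\,\|\bb\|_2
\]
for every $f\in C(\Sigma)$, every Hermitian $\bA$ with spectrum in $\Sigma$, and every $\bb$. The constant $C_\eta$ depends only on $\eta$.
\end{corollary}
\begin{proof}
Take $Z$ from Lemma~\ref{lem:norming} and $\widetilde V$ from \eqref{eq:Vtilde}. Let $\alpha_k$ be the coefficients of $\widetilde V(f|_Z)$ in the basis $p_k$. The uniform error on $\Sigma$ is at most $(1+C_1B_1)E_n(f)$, and the spectral theorem gives the claim.
\end{proof}

If $\bA$ is only diagonalizable, with spectrum in $\Sigma$, the bound is multiplied by the condition number of an eigenvector matrix.

\begin{remark}
Linearity gives more than a best approximation to each function separately would. Let $F$ be continuous on $\Sigma$ with values in a Banach space, such as a family $f(x,\theta)$ with a parameter $\theta$. Applying $V_n$ to the values of $F$ and testing against functionals $\xi$ gives
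\[
\max_{x\in\Sigma}\|F(x)-V_nF(x)\|\le(1+C_1)\sup_{\|\xi\|\le1}E_n(\xi\circ F).
\]
So scalar error bounds transfer to vector- and operator-valued functions, with no dependence on the dimension.
\end{remark}

\section{Discussion and open questions}\label{sec:discuss}

Our constants are far too large to predict the performance of a computation. Much of the loss occurs in the node count in Lemma~\ref{lem:local}, and it would be useful to know the best value of $C_1$. We have also not studied the cost of constructing $V_n$ or its behavior in finite precision.

On an interval, $V_n$ is obtained by multiplying the Chebyshev coefficients by fixed numbers. Our operator does not have this form. We do not know whether every compact real set carries a measure whose orthogonal expansions have uniformly bounded de la Vall\'ee Poussin means.

Finally, the proofs depend on alternation, and hence on $\Sigma$ being real. Theorem~\ref{thm:VP} cannot hold as stated for all continuous functions on the unit circle, because the Riesz projection is unbounded there. For eigenvalues off the real axis, the natural question is whether it holds on the uniform closure of the polynomials on an arbitrary compact subset of the plane.

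\end{document}
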